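\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\fold}{\operatorname{fold}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Approximation Threshold of Semi-Nonnegative Matrix Factorization Is the Square Root of the Rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Semi-nonnegative matrix factorization (semi-NMF) approximates a real matrix $X$ by a product $WH$ of inner dimension $k$ in which only $H$ must be nonnegative. We determine how close a polynomial-time algorithm can come to the global minimum of $\|X-WH\|_F^2$ when $k$ is part of the input. For every $\varepsilon>0$, it is NP-hard to approximate this minimum within a factor $k^{1/2-\varepsilon}$, even when $X$ has rank exactly $k$ and entries in $\{-1,0,1\}$. The exponent is optimal: a randomized polynomial-time algorithm achieves the factor $O(\sqrt{k\log 2k})$ on every input, whatever the number of rows and columns. The reduction is deterministic and does not use the PCP theorem. It rests on a hash family whose nearly optimal collision bound can be certified by a linear program of polynomial size. The same construction shows that the diameter of a polytope in $\R^d$ given by inequalities, and the distance to ill-posedness of a conic system with $d$ rows, are NP-hard to approximate within $d^{1/4-\varepsilon}$.
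\end{abstract}

\section{Introduction}

Sign constraints are a common way to make a low-rank model interpretable. Nonnegative matrix factorization (NMF) \cite{lee2001} imposes them on both factors and so needs nonnegative data. Semi-NMF, introduced by Ding, Li and Jordan \cite{ding2010}, constrains only the coefficients. It applies to data of mixed sign, and it amounts to fitting the data by a cone with $k$ generators.

The usual methods for semi-NMF are local and do not bound their distance from the global optimum. Lu \cite{lu2025} asks when a globally optimal solution can be obtained, exactly or approximately, and proposes to build one from the leading eigenvectors of the scatter matrix $XX^T$. This succeeds when the projected data lie in an open half-space. It cannot succeed on all mixed inputs: for $X=(1\;\;{-1})$ and $k=1$, the projection has error $0$ and every semi-NMF has error at least $1$. The approximate version of the question remains. What guarantee, relative to the global optimum, can an efficient method give on all inputs?

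We show that the answer is a factor of $\sqrt k$, up to $k^{o(1)}$. The factor $k^{1/2-\varepsilon}$ is NP-hard to achieve, and the factor $O(\sqrt{k\log 2k})$ is achieved by one eigendecomposition followed by polynomially many convex quadratic programs.

The closest earlier work is by Gillis and Kumar \cite{gillis2015}. They established the half-space criterion for exact semi-NMF, and showed that the optimal error lies between the unconstrained errors of ranks $k$ and $k-1$. They also showed that the infimum need not be attained and that exact minimization is NP-hard for $k=1$. These results give no finite approximation ratio, and they do not exclude an approximation scheme. For NMF the picture is different. Deciding whether the error is zero is NP-hard \cite{vavasis2009}, so no finite ratio is possible when the rank is part of the input. For fixed rank, see \cite{arora2012} for algorithms and \cite{vandaele2026} for hardness at rank two.

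Our lower bound passes through the maximization of the Euclidean norm over a polytope in $\R^d$. That problem is NP-hard \cite{bodlaender1990}, and Brieden \cite{brieden2002} ruled out constant factors; see also \cite{knauer2013}. For convex bodies given by an oracle, the best possible factor is $\Theta(\sqrt{d/\log d})$ \cite{brieden2001}. For origin-symmetric polytopes with $N$ facets, semidefinite programming gives $O(\sqrt{\log N})$ \cite{nemirovski1999}. Hardness results for general quadratic programming have been derived from two-prover proof systems \cite{bellare1995}. To settle semi-NMF we need the optimal exponent, and we need it in terms of the total number of variables, because every variable adds one to the rank.

Several ingredients are classical. The reduction uses locally consistent distributions in the manner of Sherali and Adams \cite{sherali1990}, repeated hashing of blocks \cite{wegman1981}, round-by-round root counting as in the sum-check protocol \cite{lund1992}, and the link between linear hashing and small-bias sets \cite{naor1993}. The main new step is to arrange the rounds so that an unlucky random choice only delays the detection of a difference. Almost every random bit then lowers the collision probability. The algorithm uses Maurey's sampling argument \cite{pisier1981} and importance sampling from a well-conditioned basis \cite{dasgupta2009}.

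Section 2 states the main theorem and proves the lower bound. Section 3 gives the algorithm and its analysis. Section 4 contains exactly solvable examples, and Section 5 concludes.

\section{Problem Formulation and Main Results}
\label{sec:main}

Let $X\in\R^{m\times n}$ have columns $x_1,\dots,x_n$, and let $1\le k\le\min(m,n)$. Define
\[
\opt_k(X)=\inf\bigl\{\|X-WH\|_F^2:\ W\in\R^{m\times k},\ H\in\R_{\ge0}^{k\times n}\bigr\}.
\]
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $XX^T$, and put $T_k(X)=\sum_{i>k}\lambda_i$. By the Eckart--Young theorem, $T_k(X)\le\opt_k(X)$. Vector norms are Euclidean. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$ entrywise, $\one$ for the all-ones vector, and $\one[\cdot]$ for an indicator. Running times are measured in the bit model.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, it is NP-hard to distinguish
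\[
\opt_k(X)\le k^{-1}\qquad\text{from}\qquad \opt_k(X)\ge k^{-1/2-\varepsilon},
\]
even for matrices $X\in\{-1,0,1\}^{k\times n}$ of rank $k$ with $n\le k^{1+\varepsilon}$ and $\opt_k(X)\ge 1/(4k)$. Hence, for every $\varepsilon>0$, approximating $\opt_k$ within a factor $k^{1/2-\varepsilon}$ is NP-hard.
\item[(b)] There are an absolute constant $c$ and a randomized polynomial-time algorithm with the following property. Given a rational matrix $X$, a rank $k$ and a rational $\delta>0$, it returns rational $W$ and $H\ge0$ of inner dimension $k$ such that, with probability at least $2/3$,
\[
\|X-WH\|_F^2\le c\sqrt{k\log 2k}\;\opt_k(X)+\delta .
\]
\end{enumerate}
\end{theorem}

Throughout, $\varepsilon$ is understood to be small enough for the stated gaps to be nontrivial. The term $\delta$ is present because the infimum can be zero without being attained. It can be dropped whenever $\opt_k(X)>0$. Appending zero rows to $X$ does not change $\opt_k$, so part (a) also holds with $m$ polynomially larger than $k$.

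We first isolate the cost of the sign constraint. For a $k$-dimensional subspace $\mathcal E\subseteq\R^m$, let
\[
\beta_{\mathcal E}(X)=\min_{z\in\mathcal E\setminus\{0\}}\frac{\|(X^Tz)^-\|^2}{\|z\|^2},
\]
and write $\beta(X)$ when $\mathcal E$ is the whole space. The next lemma is a quantitative form of the half-space criterion in \cite[Theorem 2]{gillis2015}.

\begin{lemma}\label{lem:half}
Let $\Pi$ be the orthogonal projector onto $\mathcal E$. The infimum of $\|X-WH\|_F^2$ over all $H\ge0$ and all $W$ with $k$ columns in $\mathcal E$ equals $\|X-\Pi X\|_F^2+\beta_{\mathcal E}(X)$. In particular, $\opt_k(X)=\beta(X)$ when $m=k$.

Given rational $X$, $\mathcal E$, $z\in\mathcal E\setminus\{0\}$ and $\delta>0$, one can compute in polynomial time such a pair $(W,H)$ with
\begin{equation}\label{eq:round}
\|X-WH\|_F^2\le\|X-\Pi X\|_F^2+\frac{\|(X^Tz)^-\|^2}{\|z\|^2}+\delta .
\end{equation}
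\end{lemma}

\begin{proof}
Let the columns of $W$ lie in $\mathcal E$. There is a nonzero $z\in\mathcal E$ with $W^Tz\ge0$: solve $W^Tz=\one$ if the columns are independent, and $W^Tz=0$ otherwise. Every column of $WH$ lies in the half-space $\{x:z^Tx\ge0\}$, whose distance from $\Pi x_j$ is $(z^Tx_j)^-/\|z\|$. Pythagoras' theorem gives the lower bound.

Conversely, fix $z\in\mathcal E\setminus\{0\}$ and $\gamma>0$, and set
\[
\tilde x_j=\Pi x_j+\frac{(z^Tx_j)^-+\gamma}{\|z\|^2}\,z .
\]
Then $z^T\tilde x_j>0$. Choose a basis $b_1,\dots,b_{k-1}$ of $\mathcal E\cap z^\perp$ and put $b_k=-\sum_{i<k}b_i$. We can write $\tilde x_j=s_jz+\sum_{i=1}^kc_{ij}b_i$ with $s_j>0$ and $\sum_ic_{ij}=0$. Let $W$ have columns $z+Mb_i$, and let $H_{ij}=s_j/k+c_{ij}/M$. The columns of $WH$ are the vectors $\tilde x_j$, and $H\ge0$ for large $M$. The error is
\[
\|X-\Pi X\|_F^2+\|(X^Tz)^-+\gamma\one\|^2/\|z\|^2,
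\]
which satisfies \eqref{eq:round} for small $\gamma$. For rational data, $\gamma$ and $M$ can be chosen with polynomially many bits.
\end{proof}

Thus the spectral value $T_k(X)$ is the true infimum exactly when some optimal $k$-dimensional subspace contains a nonzero $z$ with $X^Tz\ge0$. In general one must search for $z$, and this search contains norm maximization over a polytope.

\begin{lemma}\label{lem:transfer}
Let $P=\{x\in\R^d:Ax\le\one\}$ be bounded, let $R=\max_{x\in P}\|x\|$, and put
\[
X=\begin{pmatrix}\one^T&-1\\-A^T&0\end{pmatrix},\qquad k=d+1 .
\]
Then $X$ has rank $k$, and $(1+4R^2)^{-1}\le\opt_k(X)\le(1+R^2)^{-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:half}, $\opt_k(X)=\beta(X)$. For $z=(z_0,x)$ we have $X^Tz=(z_0\one-Ax,\,-z_0)$. If $z_0=1$ and $x\in P$, then $\|(X^Tz)^-\|=1$. This gives the upper bound.

Suppose that $\|(X^Tz)^-\|\le1$. Then $z_0\le1$ and $Ax\le(z_0+1)\one$, so $x\in2P$. Since $P$ is bounded, some entry of $Ax$ is nonnegative, so $z_0\ge-1$. Therefore $\|z\|^2\le1+4R^2$. By homogeneity this gives the lower bound, and it shows that $X^T$ is injective.
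\end{proof}

The hard polytope will describe signed measures on the assignments of a Boolean formula. Its squared norm will measure the chance that two independent assignments have the same hash value. A point mass on a satisfying assignment collides with itself always. If the formula is unsatisfiable, the constraints will force two assignments with the same hash value to differ often, and different assignments rarely collide. The difficulty is to prove this last statement for signed measures that obey only polynomially many inequalities.

For a subspace $V\subseteq\F_2^\nu$, let $V^\perp=\{y:\alpha\cdot y=0\text{ for all }\alpha\in V\}$. A function on $\F_2^\nu$ is \emph{$V$-measurable} if it is constant on the cosets of $V^\perp$. A \emph{signed distribution} is a function $D:\F_2^\nu\to\R$ whose values sum to $1$. We write $D[\psi]=\sum_y\psi(y)D(y)$, and $D(\Omega)$ for the mass of a set $\Omega$. We call $D$ \emph{nonnegative on $V$} if every coset of $V^\perp$ has nonnegative mass. In that case $D[\psi]\ge0$ for every $V$-measurable $\psi\ge0$.

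\begin{lemma}\label{lem:hash}
Fix an integer $\kappa\ge3$. Given $\nu\ge2$, one can construct the following in time polynomial in $\nu$:
\begin{itemize}
\item an integer $Q$ with $\nu^9\le Q\le\nu^{O_\kappa(1)}$, and a set of $Q^\kappa$ seeds;
\item for each seed $s$, a subspace $V_s\subseteq\F_2^\nu$ with $|V_s|\le Q^\kappa$;
\item for each seed $s$, a nonempty family $\mathcal V_s$ of at most $Q/2$ subspaces $V\supseteq V_s$, each with $|V|\le Q^4|V_s|$.
\end{itemize}
If a signed distribution $D$ is nonnegative on all members of all the families $\mathcal V_s$, then for a uniformly random seed $s$,
\begin{equation}\label{eq:hash}
\E_s\,D\bigl(\{y\in V_s^\perp:y_j=1\}\bigr)\le Q^{2-\kappa}\qquad(j=1,\dots,\nu).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $C$ be the least integer with $C!\ge\nu$. Put $L=\kappa C$ and $B=2L+1$. Let $q$ be the least power of two with $q\ge(2B)^\kappa$, and put $Q=q^L$. Since $(C-1)!<\nu$, we have $C\log C=O(\log\nu)$, so $Q\le\nu^{O_\kappa(1)}$. Since $L^L\ge(C!)^\kappa\ge\nu^\kappa$, we also have
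\[
Q\ge(4L)^{\kappa L}\ge64^L\nu^9 .
\]
Construct $\F_q$ by exhaustive search, and fix a basis of it over $\F_2$.

\emph{The hash function.} For $\rho\in\F_q$ and a word $M$ over $\F_q$, define $\fold_\rho(M)$ as follows. Cut $M$ into consecutive blocks of length $B$, the last possibly shorter, and replace each block $(m_0,m_1,\dots)$ by the single symbol $m_0+m_1\rho+m_2\rho^2+\cdots$. The empty word folds to the empty word.

Let $r=(r_1,\dots,r_L)\in\F_q^L$ and $y\in\F_2^\nu$. We define a word $M_{i,a}$ for each \emph{level} $0\le i\le C+1$ and each \emph{round} $0\le a\le L$. Let $M_{0,a}=y$ for all $a$, let $M_{i,0}$ be empty for $i\ge1$, and let
\[
M_{i,a}=M_{i,a-1}\,\Vert\,\fold_{r_a}(M_{i-1,a-1})\qquad(i,a\ge1),
\]
where $\Vert$ denotes concatenation. So in each round every level is folded and appended to the level above, and nothing is erased. The hash value is $f_r(y)=M_{C+1,L}$.

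Each symbol of $M_{i,a}$ is an $\F_2$-linear function of $y$ that depends only on $r_1,\dots,r_a$. The length $n_{i,a}$ of $M_{i,a}$ depends on neither $r$ nor $y$. We claim that
\[
n_{i,a}\le\nu\binom ai B^{-i}+2a .
\]
This is clear if $i=0$ or $a=0$. The general case follows by induction from $n_{i,a}\le n_{i,a-1}+n_{i-1,a-1}/B+1$, Pascal's rule, and $2(a-1)\le B$. In particular,
\[
n_{C,a}\le\frac{\nu L^C}{C!\,B^C}+2L\le B .
\]
Each round therefore appends at most one symbol to level $C+1$, and $f_r(y)$ has at most $L$ symbols.

\emph{Tracking a nonzero symbol.} Fix $j\in\{1,\dots,\nu\}$ and a set $S\subseteq\{1,\dots,L\}$ with $|S|\le C$. Place a pointer on the symbol $y_j$ at level $0$. Suppose that the pointer is at level $i$ when round $a$ begins. Let $b_a$ be the block of $M_{i,a-1}$ that contains it, and let $c_a$ be the symbol of $M_{i+1,a}$ obtained by folding this block. Move the pointer to $c_a$ if $a\in S$, and leave it in place otherwise. The pointer never passes level $C$, so all of this is well defined.

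The positions of $b_a$ and $c_a$ depend only on $j$, $a$ and $S\cap\{1,\dots,a-1\}$. As a linear function of $y$, the block $b_a$ depends only on $r_1,\dots,r_{a-1}$. The symbol $c_a(y)$ is the value at $r_a$ of the polynomial with coefficient list $b_a(y)$. For $0\le a\le L$, define
\[
I_a^S(y)=\one\bigl[\,y_j=1,\text{ and for all }1\le a'\le a:\ c_{a'}(y)\ne0\Leftrightarrow a'\in S\,\bigr].
\]

If $I^S_{a-1}(y)=1$, the symbol under the pointer is nonzero when round $a$ begins. Then $b_a(y)$ defines a nonzero polynomial, which has fewer than $B$ roots. Hence, for all $y$ and all $r_1,\dots,r_{a-1}$,
\begin{equation}\label{eq:step}
\E_{r_a}I_a^S(y)\le\theta_a\,I_{a-1}^S(y),\qquad
\theta_a=\begin{cases}1,&a\in S,\\B/q,&a\notin S.\end{cases}
\end{equation}
Both sides of \eqref{eq:step} are functions of $y_j$, $c_1(y),\dots,c_{a-1}(y)$ and $b_a(y)$ alone.

We also have, for every $r$ and $y$, the identity
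\begin{equation}\label{eq:partition}
\one[y_j=1]\,\one[f_r(y)=0]=\sum_{|S|\le C}I_L^S(y)\,\one[f_r(y)=0].
\end{equation}
To see this, suppose that $y_j=1$ and $f_r(y)=0$, and move the pointer in exactly those rounds in which the new symbol $c_a(y)$ is nonzero. It moves at most $C$ times, because one more move would exhibit a nonzero symbol of $f_r(y)$. The set $S$ of these rounds has $I_L^S(y)=1$. No other set does, since in the first round where two sets differ they impose opposite conditions on the same symbol.

\emph{The subspaces.} Each output bit of an $\F_2$-linear map on $\F_2^\nu$ has the form $y\mapsto\alpha\cdot y$. By the \emph{span} of a list of such maps we mean the span of all these vectors $\alpha$. Any function of the values of the maps is measurable with respect to their span.

A seed is a tuple $s=(r^1,\dots,r^\kappa)\in(\F_q^L)^\kappa$, and $V_s$ is the span of $f_{r^1},\dots,f_{r^\kappa}$. There are $Q^\kappa$ seeds, and $|V_s|\le Q^\kappa$. For every $\ell\le\kappa$, every $j$ and $S$ as above, and every round $a\ge1$, the family $\mathcal V_s$ contains the span of
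\begin{equation}\label{eq:view}
f_{r^1},\dots,f_{r^\kappa},\qquad y_j,\qquad c_1,\dots,c_L,\qquad b_a,
\end{equation}
where $c_1,\dots,c_L$ and $b_a$ are formed with $r=r^\ell$. The family has at most $\kappa\nu2^LL\le8^L\nu\le Q/2$ members. Each has at most $2q^{L+B}|V_s|\le Q^4|V_s|$ elements. All of these objects can be listed in polynomial time.

\emph{The collision bound.} Fix $j$, $\ell$ and $r^1,\dots,r^{\ell-1}$. Let $\chi(y)$ be the indicator of $f_{r^1}(y)=\dots=f_{r^{\ell-1}}(y)=0$, and write $r=r^\ell$. For each $S$, $a$ and $r$, the three functions
\[
\chi\,I_L^S\,\one[f_r\ne0],\qquad
\chi\cdot\bigl(\theta_aI_{a-1}^S-\E_{r_a}I_a^S\bigr),\qquad
\chi\,\one[y_j=1]
\]
are nonnegative. Each is measurable with respect to a span of the form \eqref{eq:view}, with the unused parts of the seed chosen arbitrarily. So $D$ assigns each of them a nonnegative value. Combining this with the identity \eqref{eq:partition} gives
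\[
\E_r\,D\bigl[\chi\,\one[y_j=1]\,\one[f_r=0]\bigr]
\le\sum_{|S|\le C}\E_r\,D[\chi I_L^S]
\le2^L(B/q)^{L-C}\,D\bigl[\chi\,\one[y_j=1]\bigr].
\]
In the second step we averaged over $r_L,r_{L-1},\dots,r_1$ in turn. By the choice of parameters,
\[
2^L(B/q)^{L-C}\le(2B)^Lq^{C-L}\le Q^{2/\kappa-1}.
\]
Apply this bound for $\ell=\kappa,\kappa-1,\dots,1$. The left side of \eqref{eq:hash} is then at most $Q^{2-\kappa}D(\{y_j=1\})$. Finally $D(\{y_j=1\})\le1$, because $D(\{y_j=0\})\ge0$.
\end{proof}

We now take the Fourier coefficients of a signed distribution as the coordinates of a polytope.

\begin{theorem}\label{thm:polytope}
For every $\varepsilon>0$, the following problem is NP-hard. The input is a matrix $A\in\{-1,0,1\}^{N\times d}$ with $N\le d^{1+\varepsilon}$ such that $P=\{\varphi\in\R^d:A\varphi\le\one\}$ lies in $[-1,1]^d$. The task is to distinguish two cases:
\begin{enumerate}
\item[(i)] $P$ contains a point of $\{-1,1\}^d$;
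\item[(ii)] every $\varphi\in P$ satisfies $\|\varphi\|^2\le d^{1/2+\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from 3-SAT. Consider a formula with $\nu$ variables and at most $8\nu^3$ distinct clauses. We may assume that $\nu$ is large and that every variable occurs in a clause. Apply Lemma~\ref{lem:hash}, with $\kappa$ to be chosen at the end.

\emph{Construction.} For a seed $s$ and a clause $c$, let $V_{s,c}$ be spanned by $V_s$ and the unit vectors of the variables of $c$. The \emph{views} of $s$ are the spaces $V_{s,c}$ and the members of $\mathcal V_s$. Each seed has at most $Q$ views. Each view $V$ of $s$ contains $V_s$ and satisfies $|V|\le Q^4|V_s|\le Q^{\kappa+4}$.

Let $\mathcal A\subseteq\F_2^\nu$ be the union of all views, and let $d=|\mathcal A|-1$. A point $\varphi\in\R^d$ has one coordinate $\varphi_\alpha$ for each nonzero $\alpha\in\mathcal A$. With the convention $\varphi_0=1$, it defines the signed distribution
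\[
\mu(x)=2^{-\nu}\sum_{\alpha\in\mathcal A}\varphi_\alpha(-1)^{\alpha\cdot x}.
\]
For each view $V$, orthogonality of characters gives
\begin{equation}\label{eq:coset}
\mu(x+V^\perp)=\frac1{|V|}\Bigl(1+\sum_{\alpha\in V\setminus\{0\}}\varphi_\alpha(-1)^{\alpha\cdot x}\Bigr).
\end{equation}
The polytope $P$ is defined by the constraints
\begin{align}
\mu(\Omega)&\ge0&&\text{for each view $V$ and each coset $\Omega$ of $V^\perp$},\label{eq:P1}\\
\mu(\Omega)&\le2/|V_{s,c}|&&\text{for each $s$, $c$ and each coset $\Omega$ of $V_{s,c}^\perp$ on which $c$ is false}.\label{eq:P2}
\end{align}
By \eqref{eq:coset}, each constraint has the form $a^T\varphi\le1$ with $a\in\{-1,0,1\}^d$. Their number is $N\le2Q^{2\kappa+5}$, and they can be listed in polynomial time by linear algebra over $\F_2$. By \eqref{eq:P1}, each $\varphi_\alpha$ is the mean of a $\pm1$-valued function under a probability distribution on cosets. So $P\subseteq[-1,1]^d$.

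\emph{The dimension.} Applying \eqref{eq:hash} to the point mass at a vector $y\ne0$ gives $\Pr_s[y\in V_s^\perp]\le Q^{2-\kappa}$. Let $\pi$ be the distribution of a uniform element of $V_s$ for a uniform seed $s$. It is supported on $\mathcal A$, and $\sum_\alpha\pi(\alpha)(-1)^{\alpha\cdot y}=\Pr_s[y\in V_s^\perp]$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\frac1{d+1}\le\sum_\alpha\pi(\alpha)^2=2^{-\nu}\sum_y\Pr_s[y\in V_s^\perp]^2\le2^{-\nu}+Q^{4-2\kappa}.
\]
Since $Q$ is polynomial in $\nu$, for large $\nu$ we obtain
\begin{equation}\label{eq:dim}
d\ge Q^{2\kappa-5}.
\end{equation}

\emph{Satisfiable formulas.} Let $x^*$ satisfy the formula, and put $\varphi_\alpha=(-1)^{\alpha\cdot x^*}$. By \eqref{eq:coset}, in each view the coset containing $x^*$ has mass $1$ and all other cosets have mass $0$. So $\varphi\in P$, and (i) holds.

\emph{Unsatisfiable formulas.} Let $\varphi\in P$, and define $D(y)=\sum_x\mu(x)\mu(x+y)$. For a view $V$, the measure induced by $D$ on $\F_2^\nu/V^\perp$ is the convolution square of the one induced by $\mu$. Hence $D$ is a signed distribution that is nonnegative on every view, and \eqref{eq:hash} applies to it. We claim that for every seed $s$,
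\begin{equation}\label{eq:decode}
D(V_s^\perp)\le\frac2{|V_s|}+\sum_{j=1}^\nu D\bigl(\{y\in V_s^\perp:y_j=1\}\bigr).
\end{equation}

Let $\Omega$ be a coset of $V_s^\perp$. Put $\mu_{j,b}=\mu(\Omega\cap\{x_j=b\})$, which is nonnegative because variable $j$ occurs in a clause. Choose $x_j^*\in\{0,1\}$ to maximize $\mu_{j,x_j^*}$. The assignment $x^*$ falsifies some clause $c$. Every $x\in\Omega$ either falsifies $c$ or differs from $x^*$ in a variable of $c$. All these events are $V_{s,c}$-measurable, so the union bound is valid for $\mu$. The points of $\Omega$ that falsify $c$ form at most one coset of $V_{s,c}^\perp$. By \eqref{eq:P2},
\[
\mu(\Omega)\le\frac2{|V_s|}+\sum_{j=1}^\nu\min(\mu_{j,0},\mu_{j,1}).
\]
Multiply by $\mu(\Omega)$, and use $0\le\mu(\Omega)\le2\max(\mu_{j,0},\mu_{j,1})$, to get
\[
\mu(\Omega)^2\le\frac{2\mu(\Omega)}{|V_s|}+\sum_{j=1}^\nu2\mu_{j,0}\,\mu_{j,1}.
\]
Summing over the cosets $\Omega$ gives \eqref{eq:decode}, and shows that all its terms are nonnegative.

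The Fourier coefficients of $D$ are the numbers $\varphi_\alpha^2$. For a view $V$ of $s$, the space $V_s^\perp$ is a union of cosets of $V^\perp$, one of which is $V^\perp$ itself. Therefore
\[
\sum_{\alpha\in V}\varphi_\alpha^2=|V|\,D(V^\perp)\le Q^4|V_s|\,D(V_s^\perp).
\]
Sum this over the at most $Q$ views of each of the $Q^\kappa$ seeds. Using \eqref{eq:decode}, $|V_s|\le Q^\kappa$ and \eqref{eq:hash}, we find
\[
\|\varphi\|^2\le Q^{\kappa+5}\,\E_s\bigl[|V_s|\,D(V_s^\perp)\bigr]\le Q^{\kappa+5}(2+\nu Q^2)\le Q^{\kappa+8}.
\]

Choose $\kappa$ so that $\frac{\kappa+8}{2\kappa-5}\le\frac12+\varepsilon$ and $\frac{2\kappa+6}{2\kappa-5}\le1+\varepsilon$. Then \eqref{eq:dim} gives (ii) for unsatisfiable formulas, and $N\le d^{1+\varepsilon}$ for all formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Theorem~\ref{thm:polytope} with $\varepsilon/2$, and form $X$ as in Lemma~\ref{lem:transfer}. The matrix $X$ has entries in $\{-1,0,1\}$ and rank $k=d+1$. For large $d$ it has $N+1\le k^{1+\varepsilon}$ columns. Since $R^2\le d$, we always have $\opt_k(X)\ge1/(4k)$. In case (i), $R^2=d$ and $\opt_k(X)\le1/k$. In case (ii), for large $d$,
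\[
\opt_k(X)\ge\bigl(1+4d^{1/2+\varepsilon/2}\bigr)^{-1}\ge k^{-1/2-\varepsilon}.\qedhere
\]
\end{proof}

Two other quantities inherit this bound. One is the diameter of a polytope. For the other, suppose that the columns of $Y\in\R^{d\times n}$ generate $\R^d$ as a cone. Renegar's \emph{distance to ill-posedness} \cite{renegar1995}, with Euclidean norms, is the least spectral norm of a matrix $\Delta$ such that the columns of $Y+\Delta$ no longer do so.

\begin{corollary}\label{cor:other}
For every $\varepsilon>0$, the following are NP-hard to approximate within $d^{1/4-\varepsilon}$, even for data in $\{-1,0,1\}$: the Euclidean diameter and circumradius of a polytope in $\R^d$ given by inequalities, and the distance to ill-posedness of a matrix with $d$ rows.
\end{corollary}

\begin{proof}
The polytopes of Theorem~\ref{thm:polytope} contain the origin. Their diameter and circumradius are thus within a factor $2$ of $\max_{\varphi\in P}\|\varphi\|$.

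The columns of $Y+\Delta$ fail to generate $\R^d$ exactly when $(Y+\Delta)^Tz\ge0$ for some unit vector $z$. For a given $z$ this forces $\|\Delta\|_2\ge\|(Y^Tz)^-\|$, and $\Delta=z((Y^Tz)^-)^T$ attains equality. So the distance to ill-posedness is $\sqrt{\beta(Y)}=\sqrt{\opt_d(Y)}$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\section{Algorithm}
\label{sec:alg}

As in \cite{lu2025,gillis2015}, we begin by projecting onto the leading eigenvectors of the scatter matrix. This loses only a constant factor, as we show at the end of the section. The remaining task is to approximate $\beta(Y)$ for a rational $k\times n$ matrix $Y$ with columns $y_1,\dots,y_n$.

With $2k$ linear programs we can find a nonzero $z$ with $Y^Tz\ge0$, if there is one, and such a $z$ is optimal. Assume that there is none. Then
\[
\mathcal K=\{z\in\R^k:\|(Y^Tz)^-\|\le1\}
\]
is compact and convex, and $\beta(Y)=R^{-2}$ with $R=\max_{z\in\mathcal K}\|z\|$. We look for a long vector in $\mathcal K$. Let $h(g)=\max_{z\in\mathcal K}\ip gz$ be the support function.

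For a rational $g\ne0$, let $z(g)$ be a maximizer of $\ip gz-\frac12\|(Y^Tz)^-\|^2$. One exists because $\beta(Y)>0$. With slack variables this is a convex quadratic program, and such programs can be solved exactly in polynomial time \cite{kozlov1980}. Put $\omega(g)=(Y^Tz(g))^-$. We claim that
\begin{equation}\label{eq:dual}
\omega(g)\ge0,\qquad Y\omega(g)=-g,\qquad\|\omega(g)\|=h(g).
\end{equation}
The second relation is the first-order optimality condition. It gives $\ip gz\le\omega(g)^T(Y^Tz)^-\le\|\omega(g)\|$ for all $z\in\mathcal K$, with equality at $z(g)/\|\omega(g)\|\in\mathcal K$. This proves the third.

To \emph{test} $g$ means to compute $z(g)$ and its \emph{score} $\|z(g)\|/\|\omega(g)\|$. The score is at least $h(g)/\|g\|$. The algorithm tests random sign vectors, uses the multipliers $\omega(g)$ to form one new direction per data point, and then tests short averages of these directions. Its parameters are an integer $\tau=O(\sqrt{\log 2kn})$ with $e^{-\tau^2/2}\le1/(32kn)$, and
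\[
t=\left\lceil\frac{\log2n}{\log2k}\right\rceil,\qquad\sigma^2=25+\frac{4\tau^2}t=O(\log2k).
\]

\begin{algorithm}[ht]
\caption{Choosing the half-space}
\label{alg:half}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a rational $k\times n$ matrix $Y$ with $\beta(Y)>0$.
\STATE Draw $N_0=\operatorname{poly}(k,n)$ independent uniform vectors from $\{-1,1\}^k$. Let $G$ be the multiset of these vectors and their negatives, and let $\E_G$ denote the average over $G$.
\STATE Test every $g\in G$. Put $w=\max_{g\in G}h(g)$, $\bar\omega=\E_G\,\omega(g)$, and $b_j=\E_G[\omega_j(g)\,g]$ for $j=1,\dots,n$.
\STATE Test every nonzero $b_j$.
\STATE Let $J=\{j:\bar\omega_j>0,\ \|b_j\|\le2\tau\bar\omega_j\}$. Put $v_j=-b_j/\bar\omega_j$ for $j\in J$, and $v_0=0$.
\STATE For $j\in J$, choose a dyadic rational $\pi_j$ between $\bar\omega_jh(y_j)/(8kw)$ and $\bar\omega_jh(y_j)/(4kw)$. Put $\pi_0=1-\sum_{j\in J}\pi_j$.
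\FOR{$\lceil768\,k\sigma^2(8k)^t\rceil$ independent trials}
\STATE Draw $j_1,\dots,j_t$ independently from $\pi$. Test $(v_{j_1}+\dots+v_{j_t})/t$ if it is nonzero.
\ENDFOR
\STATE \textbf{Output:} the vector $z(g)$ of highest score among all tests.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:half} runs in polynomial time. With probability at least $2/3$, its output $z$ satisfies
\[
\frac{\|(Y^Tz)^-\|^2}{\|z\|^2}\le16\,\sigma\sqrt k\;\beta(Y).
\]
\end{theorem}

\begin{proof}
\emph{The algorithm is well defined.} Since $G$ is symmetric, \eqref{eq:dual} gives $Y\bar\omega=0$. Also $\|\bar\omega\|\le w$. Hence for $z\in\mathcal K$,
\begin{equation}\label{eq:balance}
\bar\omega^T(Y^Tz)^+=\bar\omega^T(Y^Tz)^-\le w .
\end{equation}
The seminorm $\|z\|_*=\sum_j\bar\omega_j|\ip{y_j}z|$ is therefore at most $2w$ on $\mathcal K$. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Take such a basis $e_1,\dots,e_{k'}$, with $k'\le k$, of the quotient by the kernel of $\|\cdot\|_*$. If $\bar\omega_j>0$, then $y_j$ is orthogonal to that kernel, so $h(y_j)\le2w\sum_i|\ip{y_j}{e_i}|$. It follows that $\sum_j\bar\omega_jh(y_j)\le2kw$. Thus $\pi$ is a probability distribution, and $\pi_0\ge1/2$.

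The number of trials is polynomial because $(8k)^t\le(2k)^{3t}\le(4kn)^3$. The scores and the values of $h$ have rational squares, so all comparisons can be made exactly.

\emph{The sample.} Let $\Gamma=\E_G[gg^T]$. For a large enough polynomial $N_0$, with probability at least $0.9$,
\begin{equation}\label{eq:sample}
\tfrac12I\preceq\Gamma\preceq2I,\qquad
\Pr_{g\in G}[\ip\theta g>\tau]\le\frac1{16kn}\quad\text{for every unit vector }\theta .
\end{equation}
The first statement follows from Hoeffding's inequality for the entries of $\Gamma$. For the second, Hoeffding's inequality gives the bound $1/(32kn)$ under the uniform distribution on $\{-1,1\}^k$. By the Vapnik--Chervonenkis theorem \cite{vapnik1971}, $\operatorname{poly}(k,1/\eta)$ samples estimate the probabilities of all half-spaces of $\R^k$ simultaneously within $\eta$, with probability at least $0.95$. We take $\eta=1/(32kn)$.

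Fix $G$ satisfying \eqref{eq:sample}, and let $\rho$ be the score of the output. Then $h(g)\le\rho\|g\|$ for every tested $g$, and in particular $w\le\rho\sqrt k\le R\sqrt k$. We must show that $R^2\le16\sigma\sqrt k\,\rho^2$.

\emph{Decomposing an optimal vector.} Let $z^*\in\mathcal K$ have norm $R$, and put $u=Y^Tz^*$, so that $\|u^-\|\le1$. By \eqref{eq:dual}, $\ip g{z^*}=\omega(g)^Tu^--\omega(g)^Tu^+$. Multiplying by $g$ and averaging gives
\begin{equation}\label{eq:decomp}
\Gamma z^*=\sum_ju_j^-b_j-\sum_ju_j^+b_j .
\end{equation}
For $g\in G$ we have $|\ip g{z^*}|\le w$, by the symmetry of $G$. Hence $R^2/2\le\ip{\Gamma z^*}{z^*}\le w^2$, and $\omega(g)^Tu^+\le2w$.

By the Cauchy--Schwarz inequality and $\Gamma\preceq2I$, we have $\|b_j\|^2\le2\,\E_G\,\omega_j(g)^2$. Therefore
\begin{equation}\label{eq:neg}
\sum_ju_j^-\|b_j\|\le\Bigl(\sum_j\|b_j\|^2\Bigr)^{1/2}\le\sqrt2\,w .
\end{equation}

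Next let $j\notin J$ with $b_j\ne0$. Then $\tau\bar\omega_j<\|b_j\|/2$. Taking $\theta=b_j/\|b_j\|$ in \eqref{eq:sample} gives
\[
\|b_j\|=\E_G[\omega_j(g)\ip\theta g]\le\tau\bar\omega_j+\frac{\sqrt k}{16kn}\max_{g\in G}\omega_j(g).
\]
Since $u_j^+\omega_j(g)\le2w\le2R\sqrt k$, we get $u_j^+\|b_j\|\le R/(4n)$. So the indices outside $J$ contribute a vector of norm at most $R/4$ to the second sum in \eqref{eq:decomp}.

Put $p_j=\bar\omega_ju_j^+/w$ for $j\in J$, and $p_0=1-\sum_{j\in J}p_j$. By \eqref{eq:balance}, $p$ is a probability distribution. Since $u_j^+\le h(y_j)$ and $\pi_0\ge1/2$,
\begin{equation}\label{eq:dominate}
p_j\le8k\,\pi_j\qquad(j\in J\cup\{0\}).
\end{equation}
With $\bar v=\sum_jp_jv_j$, equation \eqref{eq:decomp} becomes
\[
\Gamma z^*=\sum_ju_j^-b_j+w\bar v+e,\qquad\|e\|\le R/4 .
\]
Taking norms gives $w\|\bar v\|\le2R+\sqrt2\,w+R/4\le5w$. Taking the inner product with $z^*$ gives
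\begin{equation}\label{eq:two}
\sum_ju_j^-\ip{b_j}{z^*}+w\ip{\bar v}{z^*}\ge R^2/4 .
\end{equation}

\emph{Case 1: the first term of \eqref{eq:two} is at least $R^2/8$.} Every nonzero $b_j$ is tested, so $\ip{b_j}{z^*}\le\rho\|b_j\|$. By \eqref{eq:neg}, $R^2\le8\sqrt2\,\rho w\le8\sqrt{2k}\,\rho^2$, which suffices.

\emph{Case 2: $\ip{\bar v}{z^*}\ge a$, where $a=R^2/(8w)$.} Let $\xi$ be the average of $t$ vectors $v_j$ whose indices are drawn independently from $p$. Since $\|v_j\|\le2\tau$, we have $\E\|\xi\|^2\le\|\bar v\|^2+4\tau^2/t\le\sigma^2$. The random variable
\[
Z=\ip\xi{z^*}-\frac a{2\sigma}\|\xi\|
\]
satisfies $\E Z\ge a/2$ and $Z\le R\|\xi\|$. By the Cauchy--Schwarz inequality, $a/2\le R\sigma\sqrt{\Pr[Z>0]}$, so
\[
\Pr[Z>0]\ge\frac{R^2}{256\,w^2\sigma^2}\ge\frac1{256\,k\sigma^2}.
\]
By \eqref{eq:dominate}, drawing the indices from $\pi$ instead of $p$ lowers this probability by a factor of at most $(8k)^t$. With probability at least $1-e^{-3}$, some trial therefore produces a vector $\xi$ with $Z>0$. This vector is nonzero, and
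\[
\rho\ge\frac{\ip\xi{z^*}}{\|\xi\|}>\frac{R^2}{16\sigma w}\ge\frac{R^2}{16\sigma\sqrt k\,\rho}.
\]
This is the required bound. The overall success probability is at least $0.9(1-e^{-3})>2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First compute a rational $k$-dimensional subspace $\mathcal E$ whose projector satisfies $\|X-\Pi X\|_F^2\le2T_k(X)$. If $\operatorname{rank}X\le k$, take any such subspace containing the columns of $X$. Otherwise $T_k(X)$ is at least the smallest positive eigenvalue of $XX^T$, which is at least $2^{-\operatorname{poly}}$ in the input size. An eigendecomposition to polynomially many bits then suffices.

When the data lie in $\mathcal E$, projecting the columns of $W$ onto $\mathcal E$ does not increase the error. Lemma~\ref{lem:half} thus gives $\opt_k(\Pi X)=\beta_{\mathcal E}(X)$. By the triangle inequality,
\[
\sqrt{\beta_{\mathcal E}(X)}\le\sqrt{\opt_k(X)}+\|X-\Pi X\|_F\le(1+\sqrt2)\sqrt{\opt_k(X)},
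\]
so $\beta_{\mathcal E}(X)\le6\opt_k(X)$.

By Gram--Schmidt and scaling, find a rational matrix $U$ whose columns form an orthogonal basis of $\mathcal E$ with lengths in $[1,2]$. Put $Y=U^TX$. For $\zeta\in\R^k$ and $z=U\zeta$, we have $X^Tz=Y^T\zeta$ and $\|\zeta\|\le\|z\|\le2\|\zeta\|$. Hence $\beta(Y)\le4\beta_{\mathcal E}(X)\le24\opt_k(X)$.

Obtain $\zeta$ by linear programming if $\beta(Y)=0$, and from Algorithm~\ref{alg:half} otherwise. With probability at least $2/3$, the vector $z=U\zeta$ satisfies
\[
E_0:=\|X-\Pi X\|_F^2+\frac{\|(X^Tz)^-\|^2}{\|z\|^2}\le\bigl(2+384\,\sigma\sqrt k\bigr)\opt_k(X).
\]
Lemma~\ref{lem:half} turns $z$ into a factorization with error at most $E_0+\delta$. If $\opt_k(X)>0$, then $E_0\ge\opt_k(X)>0$, and the choice $\delta=E_0$ gives a purely multiplicative bound.
\end{proof}

Theorem~\ref{thm:alg} also approximates the distance to ill-posedness within $O((d\log2d)^{1/4})$, matching the exponent in Corollary~\ref{cor:other}. Together with Lemma~\ref{lem:transfer}, it shows that the exponent $1/2$ in Theorem~\ref{thm:polytope} cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

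\section{Examples}
\label{sec:examples}

We report no numerical experiments. Table~\ref{tab:examples} instead compares the global optimum with the spectral bounds $T_k\le\opt_k\le T_{k-1}$ of \cite{gillis2015}, on four families where all three values can be computed exactly. In each family $m=k$, so $\opt_k(X)=\beta(X)$.

\begin{table}[htbp]
\centering
\caption{Spectral Bounds and the Global Optimum}
\label{tab:examples}
\begin{tabular}{|l|c|c|c|c|}
\hline
Data $X$ & $XX^T$ & $T_k$ & $\opt_k$ & $T_{k-1}$\\
\hline
$(I\;\;I)$ & $2I$ & $0$ & $0$ & $2$\\
$(I\;\;{-I})$ & $2I$ & $0$ & $1$ & $2$\\
$(I\;\;{-\gamma I})$, $0<\gamma<1$ & $(1+\gamma^2)I$ & $0$ & $\gamma^2$ & $1+\gamma^2$\\
regular simplex of $k+1$ unit vectors & $(1+1/k)I$ & $0$ & $1/k$ & $1+1/k$\\
\hline
\end{tabular}
\end{table}

The first matrix is nonnegative, so $X=IX$ is an exact semi-NMF. The next two rows follow from $\|(X^Tz)^-\|^2=\|z^-\|^2+\gamma^2\|z^+\|^2$, with $\gamma=1$ in the second row. For the simplex and a unit vector $z$, the entries of $u=X^Tz$ sum to zero and $\|u\|^2=1+1/k$. At most $k$ entries are negative, so
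\[
\|u^+\|\le\|u^+\|_1=\|u^-\|_1\le\sqrt k\,\|u^-\| .
\]
Hence $\|u^-\|^2\ge1/k$, with equality when $z$ is a vertex.

The first two rows have the same scatter matrix, so that matrix alone does not determine the optimum within any finite factor. The third row shows that the unconstrained approximation of rank $k-1$ can be worse than the optimum by an arbitrarily large factor.

\section{Conclusion}
\label{sec:conclusions}

The leading eigenvectors of the scatter matrix give a subspace for semi-NMF that is optimal up to a constant factor. The hard part is to choose a half-space inside it. This choice can be made within a factor $O(\sqrt{k\log2k})$ in randomized polynomial time, and making it within $k^{1/2-\varepsilon}$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal exponent of $k$ is therefore $1/2$ for the squared Frobenius error, and $1/4$ for the Frobenius norm itself.

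The lower-order factors remain open. We do not know whether the factor $\sqrt{\log2k}$ can be removed, or whether a deterministic algorithm can achieve the same ratio. We have also made no attempt to optimize the polynomial running time.

\begin{thebibliography}{99}

\bibitem{arora2012}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
\newblock Computing a nonnegative matrix factorization -- provably.
\newblock In {\em Proc. 44th ACM Symposium on Theory of Computing}, pages 145--162, 2012.

\bibitem{bellare1995}
M.~Bellare and P.~Rogaway.
\newblock The complexity of approximating a nonlinear program.
\newblock {\em Mathematical Programming}, 69:429--441, 1995.

\bibitem{bodlaender1990}
H.~L. Bodlaender, P.~Gritzmann, V.~Klee, and J.~van Leeuwen.
\newblock Computational complexity of norm-maximization.
\newblock {\em Combinatorica}, 10:203--225, 1990.

\bibitem{brieden2002}
A.~Brieden.
\newblock Geometric optimization problems likely not contained in APX.
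\newblock {\em Discrete \& Computational Geometry}, 28:201--209, 2002.

\bibitem{brieden2001}
A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits.
\newblock Deterministic and randomized polynomial-time approximation of radii.
\newblock {\em Mathematika}, 48:63--105, 2001.

\bibitem{dasgupta2009}
A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar, and M.~W. Mahoney.
\newblock Sampling algorithms and coresets for $\ell_p$ regression.
\newblock {\em SIAM Journal on Computing}, 38:2060--2078, 2009.

\bibitem{ding2010}
C.~Ding, T.~Li, and M.~I. Jordan.
\newblock Convex and semi-nonnegative matrix factorizations.
\newblock {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 32:45--55, 2010.

\bibitem{gillis2015}
N.~Gillis and A.~Kumar.
\newblock Exact and heuristic algorithms for semi-nonnegative matrix factorization.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 36:1404--1424, 2015.
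\newblock Theorem numbering follows arXiv:1410.7220.

\bibitem{knauer2013}
C.~Knauer, S.~K\"onig, and D.~Werner.
\newblock Fixed parameter complexity and approximability of norm maximization.
\newblock arXiv:1307.6414, 2013.

\bibitem{kozlov1980}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
\newblock The polynomial solvability of convex quadratic programming.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem{lee2001}
D.~D. Lee and H.~S. Seung.
\newblock Algorithms for non-negative matrix factorization.
\newblock In {\em Advances in Neural Information Processing Systems 13}, pages 556--562, 2001.

\bibitem{lu2025}
C.~Lu.
\newblock A globally optimal analytic solution for semi-nonnegative matrix factorization with nonnegative or mixed inputs.
\newblock arXiv:2508.07134, 2025.

\bibitem{lund1992}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan.
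\newblock Algebraic methods for interactive proof systems.
\newblock {\em Journal of the ACM}, 39:859--868, 1992.

\bibitem{naor1993}
J.~Naor and M.~Naor.
\newblock Small-bias probability spaces: efficient constructions and applications.
\newblock {\em SIAM Journal on Computing}, 22:838--856, 1993.

\bibitem{nemirovski1999}
A.~Nemirovski, C.~Roos, and T.~Terlaky.
\newblock On maximization of quadratic form over intersection of ellipsoids with common center.
\newblock {\em Mathematical Programming}, 86:463--473, 1999.

\bibitem{pisier1981}
G.~Pisier.
\newblock Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\newblock {\em S\'eminaire d'Analyse Fonctionnelle}, expos\'e 5, \'Ecole Polytechnique, 1980--1981.

\bibitem{renegar1995}
J.~Renegar.
\newblock Linear programming, complexity theory and elementary functional analysis.
\newblock {\em Mathematical Programming}, 70:279--351, 1995.

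\bibitem{sherali1990}
H.~D. Sherali and W.~P. Adams.
\newblock A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.
\newblock {\em SIAM Journal on Discrete Mathematics}, 3:411--430, 1990.

\bibitem{vandaele2026}
A.~Vandaele.
\newblock Strong NP-hardness of rank-2 nonnegative matrix factorization.
\newblock arXiv:2610.21874, 2026.

\bibitem{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
\newblock {\em Theory of Probability and Its Applications}, 16:264--280, 1971.

\bibitem{vavasis2009}
S.~A. Vavasis.
\newblock On the complexity of nonnegative matrix factorization.
\newblock {\em SIAM Journal on Optimization}, 20:1364--1377, 2009.

\bibitem{wegman1981}
M.~N. Wegman and J.~L. Carter.
\newblock New hash functions and their use in authentication and set equality.
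\newblock {\em Journal of Computer and System Sciences}, 22:265--279, 1981.

\end{thebibliography}

\end{document}
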